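\documentclass[lettersize,journal]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{cite}
\newtheorem{defn}{\bf Definition}[section]
\newtheorem{assum}{\bf Assumption}[section]
\newtheorem{lem}{\bf Lemma}[section]
\newtheorem{thm}{\bf Theorem}[section]
\newtheorem{cor}{\bf Corollary}[section]
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\diag}{diag}
\begin{document}

\title{A Short Proof of Prescribed-Time Convergence for Fully Distributed Adaptive Nash Equilibrium Seeking in Constrained Strongly Monotone Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of Qian's theorem that a fully distributed adaptive algorithm reaches the Nash equilibrium (NE) of a constrained game at a prescribed time. The setting is a connected undirected graph, a strongly monotone and Lipschitz pseudo-gradient, and private convex constraints enforced by convex penalties with nonnegative initial gains. The proof consists of one pointwise inequality and one scalar integration. It needs no equilibrium analysis of the closed loop, no orthogonal decomposition and no matrix inequality. Since it uses no Lagrange multipliers, it also covers games that satisfy the hypotheses of the theorem but lie outside the original argument. When multipliers exist, the original decay exponent is recovered. Finally, three analytical examples clarify the hypotheses.
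\end{abstract}

\section{Introduction}
\IEEEPARstart{N}{ash} equilibrium (NE) seeking over a network asks the players of a noncooperative game \cite{Nash} to find an equilibrium while communicating only with their neighbors. A common design combines gradient play with consensus on estimates of the other players' actions \cite{Ye,Gadjov}. Constraints can be included through penalty terms \cite{Sun}, and the penalty gains can be adapted online, as is done for resource allocation in \cite{Jia}.

A fixed consensus gain typically has to exceed a threshold that depends on global data. De Persis and Grammatico \cite{DePersis} remove this requirement by letting each player integrate its own squared disagreement. Bianchi and Grammatico \cite{Bianchi} extend that controller to coupling constraints under Slater's condition.

Convergence by a deadline is obtained with time-varying gains. Feng and Hu \cite{Feng} treat unconstrained games. Qian \cite{Qian} combines adaptive penalties, the integral gains of \cite{DePersis} and a secant-squared time gain. The main theorem there \cite[Theorem 3.2]{Qian} states that all estimates reach the NE at the prescribed time. More recently, Mudrik \emph{et al.} \cite{Mudrik} have treated shared constraints by a different algorithm, again under Slater's condition.

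To our knowledge, the argument in \cite{Qian} is the only earlier proof of Qian's theorem. It relates the NE to an equilibrium of the closed loop and centers a Lyapunov function in the states and gains at that equilibrium. Like \cite{Gadjov,DePersis,Bianchi,Feng}, it then splits the state into consensus and disagreement components. Three groups of terms are estimated separately and collected in a $4\times4$ positive definite matrix. The equilibrium required in the first step exists only if the NE admits Lagrange multipliers, which the hypotheses do not guarantee.

This paper proves the theorem directly, for the same algorithm and under the same strong monotonicity and Lipschitz assumption. The penalty and consensus gains are handled together, in two steps.
\begin{enumerate}
\item Up to an arbitrarily small error, the distance to the NE would contract if all gains were above one threshold.
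\item Each gain is nondecreasing and integrates the violation that it penalizes. The total effect of its being below the threshold is therefore finite.
\end{enumerate}
The conventions on the penalties, which \cite{Qian} leaves implicit, are stated in Section \ref{problem}.

The ingredients have precedents. Step 1 is a variant of the restricted monotonicity in \cite[Lemma 4]{Bianchi}. We shorten it by comparing the estimates with the true action profile, as in leader-following analyses \cite{Ye}, instead of with their average. Its Lipschitz estimate is recorded in \cite[Lemma 3]{Bianchi}, and its compactness argument is of the kind used for exterior penalty methods \cite{Fiacco}. Step 2 adapts the threshold reasoning of high-gain adaptive control \cite{Ilchmann}, and is a one-sided counterpart of the quadratic gain terms in \cite{DePersis,Qian}. Our contribution is the proof that results from combining them.

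Section \ref{pre} fixes the setting, and Section \ref{main} recalls the algorithm and proves the theorem. Section \ref{examples} contains the examples, and Section \ref{con} concludes.

\textit{Notations:} $\|\cdot\|$ is the Euclidean norm and $\otimes$ is the Kronecker product. $\mathbf{1}_N$ is the all-ones vector and $\mathbf{I}_n$ is the identity matrix. $\col(\cdot)$ stacks vectors and $\diag(\cdot)$ forms a block diagonal matrix, in both cases over the players. We write $[s]_+=\max\{s,0\}$, and $\partial f$ for the subdifferential of a convex function $f$.

\section{Preliminaries and Problem Description}\label{pre}
\subsection{Graph Theory}
The players $\mathcal{V}=\{1,\dots,N\}$ communicate over a connected undirected graph. The weights $a_{ij}=a_{ji}$ are positive on its edges and zero elsewhere. The Laplacian $\mathcal{L}$ is defined by $(\mathcal{L}v)_i=\sum_j a_{ij}(v_i-v_j)$. We use only that $\mathbf{L}=\mathcal{L}\otimes\mathbf{I}_n$ is symmetric and that
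\begin{equation}\label{kernel}
\ker\mathbf{L}=\{\mathbf{1}_N\otimes y:\ y\in\mathbb{R}^n\}.
\end{equation}

\subsection{Prescribed-time Stability}
Fix $T_p>0$. Stability is understood as in \cite{Qian}.
\begin{defn}
A state $X$ is prescribed-time stable to $X^*$ at time $T_p$ if $X(t)\to X^*$ as $t\to T_p^-$, whatever $X(0)$ is.
\end{defn}

The algorithm uses two time-varying gains on $[0,T_p)$:
\begin{equation*}
k(t)=\sec^2\Big(\frac{\pi t}{2T_p}\Big),\qquad \dot q=kq,\quad q(0)=q_0>0.
\end{equation*}
Thus $q$ is increasing and, as $t\to T_p^-$,
\begin{equation}\label{q}
q(t)=q_0\exp\Big(\frac{2T_p}{\pi}\tan\frac{\pi t}{2T_p}\Big)\to\infty .
\end{equation}

\subsection{Problem Description}\label{problem}
Player $i$ minimizes a cost $J_i(x_i,x_{-i})$ over a nonempty closed convex set $\Omega_i=\{x_i\in\mathbb{R}^{n_i}: g_i(x_i)\le0\}$. The cost is convex and continuously differentiable in $x_i$. Put $n=\sum_i n_i$, $x=\col(x_i)$ and $\Omega=\prod_i\Omega_i$.
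\begin{defn}
A profile $x^*\in\Omega$ is an NE if $x_i^*$ minimizes $J_i(\cdot,x^*_{-i})$ over $\Omega_i$ for each $i\in\mathcal{V}$.
\end{defn}
\begin{assum}\label{mono}
There are $\mu,l>0$ such that the pseudo-gradient $F(x)=\col(\nabla_iJ_i(x))$ satisfies, for all $x,y\in\mathbb{R}^n$,
\begin{gather*}
(x-y)^\top(F(x)-F(y))\ge\mu\|x-y\|^2,\\
\|F(x)-F(y)\|\le l\|x-y\|.
\end{gather*}
\end{assum}

Under this assumption there is exactly one NE $x^*$ \cite[Proposition 1.4.2 and Theorem 2.3.3]{Facchinei}. Summing the players' first-order conditions gives
\begin{equation}\label{vi}
(x-x^*)^\top F(x^*)\ge0\qquad\text{for all }x\in\Omega .
\end{equation}

A \emph{penalty} for $\Omega_i$ is a convex function $G_i:\mathbb{R}^{n_i}\to[0,\infty)$ whose zero set is $\Omega_i$. Being finite and convex, it is continuous. The usual choice for convex $g_i$ is $G_i=[g_i]_+$. Its gain $\sigma_i$ starts from $\sigma_i(0)\ge0$. The paper \cite{Qian} neither defines $G_i$ nor states the sign of $\sigma_i(0)$, but its inequality (14) uses both the convexity of $G_i$ and $\sigma_i\ge0$. Section \ref{examples} shows that the theorem fails if $\sigma_i(0)$ or $G_i$ is allowed to be negative.

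\section{Main Results}\label{main}
\subsection{Fully Distributed Adaptive NE Seeking}
Player $i$ keeps an estimate $x^i\in\mathbb{R}^n$ of the action profile. Its $i$th block, selected by a matrix $\mathcal{R}_i$, is the player's own action $x_i=\mathcal{R}_ix^i$. Put
\begin{align*}
X&=\col(x^i), & \mathbf{F}(X)&=\col(\nabla_iJ_i(x^i)),\\
\mathcal{R}&=\diag(\mathcal{R}_i), & \rho^i&=\textstyle\sum_ja_{ij}(x^i-x^j).
\end{align*}
Then $x=\mathcal{R}X$, $\rho:=\col(\rho^i)=\mathbf{L}X$, and $\mathcal{R}(\mathbf{1}_N\otimes y)=y$ for all $y\in\mathbb{R}^n$. The algorithm of \cite[(4)]{Qian} is
\begin{equation}\label{algo}
\left\{\begin{aligned}
\dot X&=-k\big\{\mathcal{R}^\top[\mathbf{F}(X)+\col(\sigma_i\eta_i)]+\mathbf{L}\col(\omega_i\rho^i)\big\},\\
\dot\sigma_i&=kq\,G_i(x_i),\\
\dot\omega_i&=kq\,\gamma_i\|\rho^i\|^2,
\end{aligned}\right.
\end{equation}
where $\eta_i\in\partial G_i(x_i)$ and $\gamma_i>0$.

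A solution is a locally absolutely continuous function that satisfies \eqref{algo} almost everywhere. As a set-valued map, the right-hand side is locally bounded and upper semicontinuous, with nonempty compact convex values. Any such differential inclusion has a local solution from every initial point \cite[\S7, Theorem 1]{Filippov}. Uniqueness is not needed.

\subsection{Convergence Analysis}
Define
\begin{equation*}
E=\tfrac12\|X-\mathbf{1}_N\otimes x^*\|^2,\qquad\theta=\min\{1,\mu/N\}.
\end{equation*}
The following lemma provides the threshold $c$ for the gains. It does not involve the dynamics.

\begin{lem}\label{threshold}
Let Assumption \ref{mono} hold and let each $G_i$ be a penalty for $\Omega_i$. For every $\varepsilon>0$ there is $c\ge0$ such that, for all $X\in\mathbb{R}^{Nn}$,
\begin{equation}\label{static}
\theta E-(x-x^*)^\top\mathbf{F}(X)\le\varepsilon+c\sum_i\big(G_i(x_i)+\|\rho^i\|^2\big).
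\end{equation}
\end{lem}
\begin{IEEEproof}
Let $r=\|x-x^*\|$ and $d=\|X-\mathbf{1}_N\otimes x\|$. The triangle inequality gives $\sqrt{2E}\le\sqrt N r+d$, so $\theta E\le\frac\mu2(r+d)^2$. The Lipschitz bound, applied to each block, gives
\begin{equation*}
\|\mathbf{F}(X)-F(x)\|^2\le l^2\sum_i\|x^i-x\|^2=l^2d^2 .
\end{equation*}
By strong monotonicity, the left side of \eqref{static} is therefore at most
\begin{multline*}
\tfrac\mu2(r+d)^2+lrd-\mu r^2-(x-x^*)^\top F(x^*)\\
\le bd^2+\underbrace{(x^*-x)^\top F(x^*)-\tfrac\mu4\|x-x^*\|^2}_{=:\,\varphi(x)} .
\end{multline*}
Here we used $(l+\mu)rd\le\frac\mu4r^2+\frac{(l+\mu)^2}{\mu}d^2$ and put $b=\frac\mu2+\frac{(l+\mu)^2}{\mu}$.

By \eqref{kernel}, the linear map $X\mapsto X-\mathbf{1}_N\otimes\mathcal{R}X$ vanishes on $\ker\mathbf{L}$, so it factors through $\mathbf{L}$. Hence $bd^2\le c\|\rho\|^2$ for all $X$ once $c$ is large enough.

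The set $K=\{x:\varphi(x)\ge\varepsilon\}$ is compact, and it is disjoint from $\Omega$ by \eqref{vi}. So $\varphi(x)/\sum_iG_i(x_i)$ is continuous on $K$, and we may enlarge $c$ to bound it there. Outside $K$ we have $\varphi<\varepsilon$. Thus $\varphi(x)\le\varepsilon+c\sum_iG_i(x_i)$ for all $x$, and \eqref{static} follows.
\end{IEEEproof}

We can now prove \cite[Theorem 3.2]{Qian}.

\begin{thm}\label{mainthm}
In the setting of Section \ref{pre}, let Assumption \ref{mono} hold and let each $G_i$ be a penalty for $\Omega_i$. Take any $X(0)\in\mathbb{R}^{Nn}$, $\omega_i(0)\in\mathbb{R}$ and $\sigma_i(0)\ge0$. Then every maximal solution of \eqref{algo} is defined on $[0,T_p)$ and satisfies
\begin{equation*}
\lim_{t\to T_p^-}X(t)=\mathbf{1}_N\otimes x^* .
\end{equation*}
In particular, the action profile $x$ is prescribed-time stable to the NE $x^*$ at time $T_p$.
\end{thm}
\begin{IEEEproof}
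All gains $\sigma_i,\omega_i$ are continuously differentiable and nondecreasing, so $\sigma_i\ge0$. Convexity and $G_i(x_i^*)=0$ give $\eta_i^\top(x_i-x_i^*)\ge G_i(x_i)$. Since $\mathbf{L}(X-\mathbf{1}_N\otimes x^*)=\rho$, we have almost everywhere
\begin{equation*}
\dot E\le-k\Big[(x-x^*)^\top\mathbf{F}(X)+\sum_i\big(\sigma_iG_i+\omega_i\|\rho^i\|^2\big)\Big].
\end{equation*}
Fix $\varepsilon>0$ and take $c$ from Lemma \ref{threshold}. By \eqref{static} and the gain equations,
\begin{align}
\dot E+k(\theta E-\varepsilon)&\le k\sum_i\big((c-\sigma_i)G_i+(c-\omega_i)\|\rho^i\|^2\big)\nonumber\\
&\le h/q,\label{scalar}
\end{align}
where
\begin{equation*}
h=\sum_i\big([c-\sigma_i]_+\dot\sigma_i+\gamma_i^{-1}[c-\omega_i]_+\dot\omega_i\big)\ge0 .
\end{equation*}
For each gain $z$ we have $[c-z]_+\dot z=-\frac12\frac{d}{dt}[c-z]_+^2$. Hence
\begin{equation*}
\int_0^t h\,d\tau\le B:=\tfrac12\sum_i\big([c-\sigma_i(0)]_+^2+\gamma_i^{-1}[c-\omega_i(0)]_+^2\big).
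\end{equation*}
Multiply \eqref{scalar} by $q^\theta$. As $\dot q=kq$, $q\ge q_0$ and $\theta\le1$,
\begin{equation*}
\frac{d}{dt}\Big[q^\theta\Big(E-\frac\varepsilon\theta\Big)\Big]\le q^{\theta-1}h\le q_0^{\theta-1}h .
\end{equation*}
Integration yields, as long as the solution exists,
\begin{equation}\label{bound}
E(t)\le\frac\varepsilon\theta+\Big(E(0)+\frac B{q_0}\Big)\Big(\frac{q_0}{q(t)}\Big)^{\theta}.
\end{equation}

Suppose a maximal solution ended at some $T<T_p$. On $[0,T)$, \eqref{bound} bounds $X$, and then \eqref{algo} bounds in turn the derivatives of the gains, the gains, and $\dot X$. The solution would have a limit at $T$ and could be continued, a contradiction.

Finally, \eqref{q} and \eqref{bound} give $\limsup_{t\to T_p^-}E(t)\le\varepsilon/\theta$. Since $\varepsilon>0$ is arbitrary, $E(t)\to0$.
\end{IEEEproof}

The argument in \cite{Qian} also yields a decay rate when the multipliers that it relies on exist. That rate is the case $\varepsilon=0$ of the proof above.

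\begin{cor}\label{rate}
Under the hypotheses of Theorem \ref{mainthm}, suppose that for each $i$ there is $\lambda_i\ge0$ with $-\nabla_iJ_i(x^*)\in\lambda_i\partial G_i(x_i^*)$. Then for each solution there is a constant $C$ such that, on $[0,T_p)$,
\begin{equation*}
\|X(t)-\mathbf{1}_N\otimes x^*\|^2\le C\exp\Big(-\frac{2\theta T_p}{\pi}\tan\frac{\pi t}{2T_p}\Big).
\end{equation*}
\end{cor}
\begin{IEEEproof}
The subgradient inequality at $x_i^*$ gives $\varphi(x)\le\sum_i\lambda_iG_i(x_i)$. So \eqref{static}, and with it \eqref{bound}, holds with $\varepsilon=0$ for large $c$. Now substitute \eqref{q}.
\end{IEEEproof}

The exponent obtained in \cite{Qian} is the smallest eigenvalue of a symmetric matrix that has $1$ and $\mu/N$ on its diagonal. It is therefore at most $\theta$.

\section{Analytical Examples}\label{examples}
In all three examples the actions are scalar and $J_i=\frac12(x_i+1)^2$, so Assumption \ref{mono} holds with $\mu=l=1$.

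\textit{Example 1: the closed loop may have no equilibrium.} Let $g_i=G_i=x_i^2$, so that $\Omega=\{0\}$ and $x^*=0$. At an equilibrium of \eqref{algo}, the gain equations force $x=0$ and $\rho=0$. Then $\eta_i=0$ and $\dot x_i=-k\ne0$, a contradiction. The equilibrium at which the Lyapunov function of \cite{Qian} is centered thus does not exist. Theorem \ref{mainthm} still gives $X(t)\to0$ as $t\to T_p^-$.

\textit{Example 2: $\sigma_i(0)\ge0$ cannot be dropped.} Let $g_i=x_i$ and $G_i=[x_i]_+$, so that $x^*=-\mathbf{1}_N$. Take $X\equiv0$, $\sigma_i\equiv-1$, $\eta_i\equiv1\in\partial G_i(0)$ and constant $\omega_i$. This is a solution of \eqref{algo} that never approaches the NE.

\textit{Example 3: $G_i$ cannot be read as the signed function $g_i$.} Take one player with $G_1=g_1=x$, so that $x^*=-1$. Then \eqref{algo} becomes $\dot x=-k(x+1+\sigma)$, $\dot\sigma=kqx$. The function $V=x^2+(\sigma+1)^2/q$ satisfies $\dot V=-k(V+x^2)\le-kV$. Hence $x(t)\to0\ne x^*$ from every initial state.

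\section{Conclusion}\label{con}
For strongly monotone Lipschitz games on connected undirected graphs, with convex penalties and nonnegative initial penalty gains, Qian's prescribed-time theorem follows from the pointwise inequality \eqref{static} and one integration of \eqref{scalar}. Both families of adaptive gains are handled by the same estimate, and no constraint qualification is required. When multipliers exist, the same estimate gives a decay exponent at least as large as the original one.

\end{document}
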